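\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\id}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the moderate deviation expansion\\ for quantum state splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

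\begin{document}
\maketitle

\begin{abstract}
Ramakrishnan, Tomamichel and Berta determined the quantum communication needed for entanglement-assisted splitting of $n$ copies of a finite-dimensional state at purified distance $e^{-na_n^2}$, where $a_n\to0$ and $na_n^2\to\infty$. We give a short, self-contained proof of their theorem. Achievability is H\"older's inequality, applied to an observable built from the measurement that attains the fidelity. The converse applies one filter to the receiver's register and reads off a classical tail probability. The proof uses no smooth entropies, no duality and no quantum hypothesis testing. The low-error expansions for the partially smoothed max-information and for source coding follow at once. With the minimax theorem and the known additivity of the sandwiched R\'enyi information of a channel, we also recover the expansions for low-error channel simulation and high-error channel coding, both entanglement-assisted. For these two tasks the original assumption $na_n^2/\log n\to\infty$ is not needed.
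\end{abstract}

\section{Overview}

A coding theorem identifies the rate at which a task can be performed as the block length $n$ grows. A moderate deviation expansion says how quickly that rate can be approached while the error also tends to zero. Such expansions are known for classical channel coding~\cite{AW14}, and for classical-quantum channel coding and quantum hypothesis testing~\cite{CTT17,CH18}. Ramakrishnan, Tomamichel and Berta~\cite{RTB} obtained them for fully quantum tasks.

Their central result concerns state splitting~\cite{ADHW09}. Alice holds registers $A$ and $B$ of a pure state $\rho_{ABR}$, shares entanglement with Bob, and has to hand $B$ over to him. Call $\{a_n\}$ \emph{moderate} if $a_n>0$, $a_n\to0$ and $na_n^2\to\infty$. For every such sequence, and in finite dimensions, the least quantum communication that achieves purified distance $\eps_n=e^{-na_n^2}$ on $n$ copies satisfies
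\begin{align}\label{eq:intro}
\frac1n q^\star_{\eps_n}(\rho_{AB}^{\otimes n})=\frac12 I(R:B)_\rho+a_n\sqrt{V(R:B)_\rho}+o(a_n)\,,
\end{align}
where $I$ is the mutual information and $V$ its variance. The purpose of this paper is a simpler proof of Eq.~\eqref{eq:intro} (Theorem~\ref{thm:split}).

The proof in~\cite{RTB} first expresses the cost through the partially smoothed max-information~\cite{ADJ17,ABJT20}. It then uses the comparison of partial and full smoothing~\cite{ABJT20}, the comparison of smooth max-relative entropy and hypothesis testing~\cite{ABJT19}, a duality for R\'enyi mutual informations~\cite{HT16}, a refined triangle inequality, and the moderate deviation theorem for quantum hypothesis testing~\cite{CTT17,CH18}. Two other approaches are available today. One is through R\'enyi bounds of order $1+s$ on convex splitting, as in Li and Yao~\cite{LY24} and Shteyner, Gangwar and Gour~\cite{SGG26}; see also~\cite{BCY26}. The purified-distance bounds of~\cite{LY24,SGG26} carry a prefactor of order $1/s$. Here $s$ must be proportional to $a_n$, so this prefactor is too large when $na_n^2$ grows no faster than $\log n$. The other is the recent work of Berta and Cheng~\cite{BC26}, who bound the cost of channel simulation by a hypothesis testing information, using semidefinite duality and an explicit measurement. Their bounds are sharp enough for fixed error, which ours are not. To reach a moderate deviation expansion from them, one still has to expand that information, which is optimized over the receiver's state.

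We compare the task directly with one classical random variable $X$, the Nussbaum--Szko\l a log-likelihood ratio of $\rho_{RB}$ against $\rho_R\otimes\rho_B$. The least error $\eps$ attainable by sending a register $Q$ obeys, for $s\in(0,1)$ and whenever $\eps>0$,
\begin{align}\label{eq:sandwich}
\frac1{12}\Pr\Big[X>\log\frac{|Q|^2}{\eps^4}\Big]\ \le\ \eps^2\ \le\ 2\,|Q|^{-2s}\,\EE e^{sX}\,.
\end{align}
For $n$ copies, $X$ is a sum of independent variables, and Eq.~\eqref{eq:intro} becomes a calculation in elementary probability. Apart from linear algebra and basic properties of the fidelity, the proof uses only Uhlmann's theorem, the Fuchs--Caves measurement and superdense coding. None of the comparison, duality or hypothesis testing results listed above enters.

Several ingredients come from earlier work. The protocol is that of Anshu, Devabathini and Jain~\cite{ADJ17}. The reduction of a global observable to one site, with orthogonal contributions from different sites, is used by Wilde~\cite{Wilde26} for the trace distance. Second-moment constraints on tests and H\"older's inequality appear in work on privacy amplification~\cite{RT26,RC26}. What we add is the choice of observable: its second moment is bounded by the very quantity it measures, which gives a fidelity bound with no $1/s$. The filter in the converse is due to Datta and Renner~\cite{DR09}, and we use it to replace an optimized marginal by the true one, in the spirit of~\cite{CBR14}. We combine it with the Nussbaum--Szko\l a variable so that the optimization over the receiver's state disappears in a single step.

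Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:split} contains the whole proof of Eq.~\eqref{eq:intro}. Sections~\ref{sec:source}--\ref{sec:coding} derive the other three expansions of~\cite{RTB} from the same lemmas. The two channel results additionally rely on the published facts stated in Section~\ref{sec:sim}.

\section{Notation}\label{sec:notation}

\subsection{States and distance measures}

All registers are finite-dimensional, and $|A|$ is the dimension of $A$. Logarithms are natural. The expansions hold equally in bits, with $\eps_n=e^{-na_n^2}$ unchanged, since all their terms rescale by the same factor. We write $\rho\ll\pi$ for inclusion of supports, take inverses on the support, and denote the Hilbert--Schmidt norm by $\|\cdot\|_2$.

The fidelity of two states is $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$, and their purified distance is $P=\sqrt{1-F^2}$. Channels do not increase $P$, and $P^2\le2-2F\le2P^2$. We use two standard facts.
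\begin{itemize}
\item \emph{Uhlmann's theorem}~\cite{Uhl76}. A channel on the purifying register takes any purification of $\rho$ to within purified distance $P(\rho,\tau)$ of any purification of $\tau$. In matrix form, $\|\sqrt\tau\,U-\sqrt\rho\|_2^2=2-2F(\rho,\tau)$ for some unitary $U$.
\item \emph{The Fuchs--Caves measurement}~\cite{FC95}. There is an orthonormal basis in which the diagonal entries $u_x$ of $\rho$ and $v_x$ of $\tau$ satisfy $\sum_x\sqrt{u_xv_x}=F(\rho,\tau)$.
\end{itemize}

\subsection{Entropic quantities}

For a state $\rho=\rho_{RB}$ and $\pi=\rho_R\otimes\rho_B$, the mutual information and its variance are
\begin{align}
I(R:B)_\rho=\Tr\rho(\log\rho-\log\pi)\,,\qquad V(R:B)_\rho=\Tr\rho(\log\rho-\log\pi)^2-I(R:B)_\rho^2\,.
\end{align}
We abbreviate them to $I$ and $V$. Take spectral decompositions $\rho=\sum_i\mu_i\proj{e_i}$ and $\pi=\sum_k\nu_k\proj{f_k}$. Following Nussbaum and Szko\l a~\cite{NS09}, draw $(i,k)$ with probability $\mu_i|\braket{f_k}{e_i}|^2$ and put $X=\log(\mu_i/\nu_k)$. This is finite because $\rho\ll\pi$. Expanding in the two bases gives $\EE X=I$, $\Var X=V$ and
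\begin{align}\label{eq:cgf}
\Lambda(s):=\log\EE e^{sX}=\log\Tr\rho^{1+s}\pi^{-s}=sI+\tfrac12s^2V+O(s^3)\qquad(s\to0)\,.
\end{align}
For a threshold $\lambda$, let $\Pi_i$ project onto the span of the $f_k$ with $\nu_k<e^{-\lambda}\mu_i$. Then
\begin{align}\label{eq:tail}
\Pr[X>\lambda]=\sum_i\mu_i\|\Pi_ie_i\|^2\qquad\text{and}\qquad\Pi_i\pi\Pi_i\le e^{-\lambda}\mu_i\id\,.
\end{align}
The variable associated with $\rho^{\otimes n}$ is a sum $X^{(n)}$ of $n$ independent copies of $X$.

\section{Quantum state splitting}\label{sec:split}

\subsection{Task}

\begin{definition}[State splitting]\label{def:split}
Let $\rho_{ABR}$ purify $\rho_{AB}$, and let $A_1\cong B$. A protocol consists of a resource state $\omega_{KL}$, an encoder $\mathcal E_{AA_1K\to AQ}$ and a decoder $\mathcal D_{QL\to B}$. Its cost is $\log|Q|$, and its error is the purified distance between $(\mathcal D\circ\mathcal E)(\rho_{AA_1R}\otimes\omega_{KL})$ and $\rho_{ABR}$. The least cost at error at most $\eps$ is $q^\star_\eps(\rho_{AB})$.
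\end{definition}

Every extension of $\rho_{AB}$ arises from the purification by a channel on $R$, so the error bound then holds for all extensions. Our protocols take $|Q|$ to be a power of two and our converse allows any $|Q|$. It is therefore immaterial whether the number of qubits is required to be an integer.

\subsection{Moderate deviation expansion}

\begin{theorem}[State splitting; {\cite[Theorem III.6]{RTB}}]\label{thm:split}
Let $\rho_{ABR}$ be a pure state, $\{a_n\}$ a moderate sequence and $\eps_n=e^{-na_n^2}$. Then
\begin{align}
\frac1nq^\star_{\eps_n}(\rho_{AB}^{\otimes n})=\frac12I(R:B)_\rho+a_n\sqrt{V(R:B)_\rho}+o(a_n)\,.
\end{align}
\end{theorem}

\subsection{Technical tools}

We begin with the upper bound in Eq.~\eqref{eq:sandwich}.

\begin{lemma}[H\"older bound]\label{lem:holder}
For states $\rho\ll\pi$, a Hermitian operator $G$ and $s\in(0,1)$,
\begin{align}
(\Tr G\rho)^2\le(\Tr G^2\rho)^{1-s}\,(\Tr G^2\pi)^s\,\Tr\rho^{1+s}\pi^{-s}\,.
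\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\sum_i\mu_i\proj{e_i}$, $\pi=\sum_k\nu_k\proj{f_k}$ and $g_{ki}=\bra{f_k}G\ket{e_i}$. Then $\Tr G\rho=\sum_{i,k}\mu_i\braket{e_i}{f_k}g_{ki}$. Terms with $\nu_k=0$ vanish, and every other term has modulus
\begin{align}
\big(\mu_i|g_{ki}|^2\big)^{\frac{1-s}2}\big(\nu_k|g_{ki}|^2\big)^{\frac s2}\big(\mu_i^{1+s}\nu_k^{-s}|\braket{e_i}{f_k}|^2\big)^{\frac12}\,.
\end{align}
Apply H\"older's inequality to the three factors.
\end{proof}

\begin{lemma}[Convex splitting]\label{lem:cs}
Let $\rho=\rho_{RB}$ and $\sigma=\sigma_B$ be states with $\rho_B\ll\sigma$, and put $\pi=\rho_R\otimes\sigma$. On $R$ and copies $L_1,\dots,L_M$ of $B$, define
\begin{align}
\tau=\frac1M\sum_{j=1}^M\rho_{RL_j}\otimes\bigotimes_{l\ne j}\sigma_{L_l}\qquad\text{and}\qquad\xi=\rho_R\otimes\sigma^{\otimes M}\,.
\end{align}
Then $P(\tau,\xi)^2\le2^{1-s}M^{-s}\Tr\rho^{1+s}\pi^{-s}$ for every $s\in(0,1)$.
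\end{lemma}

\begin{proof}
Let $u_x,v_x$ be the diagonal entries of $\tau,\xi$ in a Fuchs--Caves basis, and set
\begin{align}
\beta=\sum_x(\sqrt{u_x}-\sqrt{v_x})^2=2-2F(\tau,\xi)\,,\qquad H=\sum_x\frac{\sqrt{u_x}-\sqrt{v_x}}{\sqrt{u_x}+\sqrt{v_x}}\proj x\,,
\end{align}
with $0/0=0$. Since $u_x+v_x\le(\sqrt{u_x}+\sqrt{v_x})^2$,
\begin{align}\label{eq:H}
\Tr H(\tau-\xi)=\beta\qquad\text{and}\qquad\Tr H^2(\tau+\xi)\le\beta\,.
\end{align}
Averaging $H$ over permutations of the $L_j$ preserves both relations, the second by convexity. We may thus assume that $H$ is permutation invariant.

To \emph{average out} $L_l$ means to apply the unital completely positive map $Y\mapsto\Tr_{L_l}(Y\sigma_{L_l})$. Obtain $H_j$ from $H$ by averaging out every $L_l$ with $l\ne j$, and $H_0$ by averaging out all of them. The differences $G_j=H_j-H_0$ are copies on $RL_j$ of one Hermitian operator $G$ on $RB$. We claim that
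\begin{align}\label{eq:G}
\Tr G\rho=\beta\,,\qquad\Tr G^2\rho\le2\beta\,,\qquad\Tr G^2\pi\le\beta/M\,.
\end{align}
The first relation holds because $\Tr H_1\rho=\Tr H\tau$ and $\Tr H_0\rho_R=\Tr H\xi$. For the second, $G_1^2\le2H_1^2+2H_0^2$, and the operator Schwarz inequality for the averaging maps gives $\Tr H_1^2\rho\le\Tr H^2\tau$ and $\Tr H_0^2\rho_R\le\Tr H^2\xi$. For the third, use the semi-inner product $\langle Y,Z\rangle=\Tr Y^\dagger Z\xi$. Averaging out $L_j$ annihilates $G_j$, so $G_j$ is orthogonal to every operator acting trivially on $L_j$. Hence the $G_j$ are pairwise orthogonal, and $\langle G_j,H\rangle=\langle G_j,H_j\rangle=\langle G_j,G_j\rangle$. Bessel's inequality gives $M\Tr G^2\pi=\sum_j\langle G_j,G_j\rangle\le\langle H,H\rangle\le\beta$.

Inserting Eq.~\eqref{eq:G} into Lemma~\ref{lem:holder} yields $\beta^2\le\beta\cdot2^{1-s}M^{-s}\Tr\rho^{1+s}\pi^{-s}$. Finally, $P(\tau,\xi)^2\le\beta$.
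\end{proof}

\begin{prop}[One-shot achievability]\label{prop:ach}
Let $\rho_{ABR}$ be pure, $\rho_B\ll\sigma_B$ and $s\in(0,1)$. For every register $Q$ there is a state splitting protocol that sends $Q$ and whose error satisfies
\begin{align}
\eps^2\le2^{1-s}|Q|^{-2s}\Tr\rho_{RB}^{1+s}(\rho_R\otimes\sigma_B)^{-s}\,.
\end{align}
\end{prop}

\begin{proof}
We run the protocol of~\cite{ADJ17}. Let Alice and Bob share $M=|Q|^2$ purifications $\ket\sigma_{K_jL_j}$ of $\sigma$. Together with $\ket\rho_{AA_1R}$ these purify $\xi$, while
\begin{align}\label{eq:target}
\frac1{\sqrt M}\sum_j\ket j_J\ket\rho_{AL_jR}\ket0_{K_j}\bigotimes_{l\ne j}\ket\sigma_{K_lL_l}
\end{align}
purifies $\tau$. In both cases Alice holds the purifying registers, so she can bring the first state within distance $P(\tau,\xi)$ of the second. She then measures $J$ and sends the outcome $j$ through $Q$ by superdense coding. Bob outputs $L_j$. On the state~\eqref{eq:target} these last steps produce $\rho_{ABR}$ exactly, so $\eps\le P(\tau,\xi)$ and Lemma~\ref{lem:cs} applies.
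\end{proof}

The converse starts from a standard consequence of limited communication~\cite{BCR11,LY21}.

\begin{lemma}[Domination]\label{lem:dom}
Suppose that Alice's input is correlated with a reference in state $\rho_R$, that she shares an independent resource state with Bob, and that she sends him only $Q$. Then the state of $R$ and Bob's output satisfies $\tau_R=\rho_R$ and $\tau_{RB}\le|Q|^2\rho_R\otimes\sigma_B$ for some state $\sigma_B$.
\end{lemma}

\begin{proof}
The state $\omega_{RQL}$ before decoding has marginal $\rho_R\otimes\omega_L$ on $RL$. Its average over the $|Q|^2$ Weyl unitaries on $Q$ is therefore $\rho_R\otimes\id_Q/|Q|\otimes\omega_L$. One of these unitaries is the identity, so $\omega_{RQL}$ is at most $|Q|^2$ times this average. Now apply the decoder.
\end{proof}

\begin{prop}[One-shot converse]\label{prop:conv}
Let $\rho_{RB}$, $\tau_{RB}$ and $\sigma_B$ be states with $\tau_{RB}\le N\rho_R\otimes\sigma_B$ and $P(\tau_{RB},\rho_{RB})\le\eps$, where $\eps>0$. Then the variable $X$ of $\rho_{RB}$ satisfies
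\begin{align}
\Pr\big[X>\log(N/\eps^4)\big]\le12\,\eps^2\,.
\end{align}
\end{prop}

\begin{proof}
Write $\rho=\rho_{RB}$ and $\pi=\rho_R\otimes\rho_B$. Put $Z=\rho_B+\eps^2\sigma_B$ and $W=\rho_B^{1/2}Z^{-1/2}$. Then $W$ is a contraction on $B$, and $W\sigma_BW^\dagger\le\eps^{-2}WZW^\dagger=\eps^{-2}\rho_B$. Moreover, $W$ barely disturbs $\rho$:
\begin{align}
\|(\id-W)\sqrt\rho\|_2^2\le\Tr(\id-W)Z(\id-W)^\dagger=\|\sqrt Z-\sqrt{\rho_B}\|_2^2\le\Tr Z-1=\eps^2\,,
\end{align}
where we used $\rho_B\le Z$ and then $\sqrt{\rho_B}\le\sqrt Z$. Choose a unitary $U$ with $\|\sqrt\tau\,U-\sqrt\rho\|_2\le\sqrt2\,\eps$, and let $Y=W\sqrt\tau\,U$. Then
\begin{align}
\|Y-\sqrt\rho\|_2\le(1+\sqrt2)\eps\qquad\text{and}\qquad YY^\dagger=W\tau W^\dagger\le N\eps^{-2}\pi\,.
\end{align}
Take $e^\lambda=N/\eps^4$ in Eq.~\eqref{eq:tail}. We get $\|\Pi_iYe_i\|^2\le\|\Pi_iYY^\dagger\Pi_i\|_\infty\le\eps^2\mu_i$, and so
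\begin{align*}
\Pr[X>\lambda]^{1/2}=\Big(\sum_i\|\Pi_i\sqrt\rho\,e_i\|^2\Big)^{1/2}\le\Big(\sum_i\|\Pi_iYe_i\|^2\Big)^{1/2}+\|Y-\sqrt\rho\|_2\le(2+\sqrt2)\eps\,.
\end{align*}
Since $(2+\sqrt2)^2<12$, the claim follows.
\end{proof}

The last tool is the classical moderate deviation lower bound~\cite[Section 3.7]{DZ}. We include the usual change-of-measure proof.

\begin{lemma}[Classical tail]\label{lem:tail}
Let $\{a_n\}$ be moderate, $\kappa>0$ and $t<\sqrt{2\kappa V}$. Then
\begin{align}
e^{\kappa na_n^2}\Pr\big[X^{(n)}>n(I+ta_n)\big]\to\infty\,.
\end{align}
\end{lemma}

\begin{proof}
Choose $u\ge0$ and $\eta>0$ with $t<uV-\eta$ and $u^2V/2+u\eta<\kappa$. (If $V=0$, take $u=0$.) Reweight each copy of $X$ by $e^{sX-\Lambda(s)}$, with $s=ua_n$. Under the new law, $X^{(n)}$ has mean $n\Lambda'(s)=n(I+uVa_n+O(a_n^2))$ and variance $O(n)=o(n^2a_n^2)$. By Chebyshev's inequality, the event $|X^{(n)}-n(I+uVa_n)|\le\eta na_n$ has new probability tending to one. On this event $X^{(n)}>n(I+ta_n)$, and the ratio of the old law to the new one is
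\begin{align*}
e^{n\Lambda(s)-sX^{(n)}}\ge\exp\big(-na_n^2\,(u^2V/2+u\eta+o(1))\big)\,.&\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}\label{sec:proof}

\emph{Achievability.} Proposition~\ref{prop:ach}, applied to $\rho^{\otimes n}$ with $\sigma=\rho_B^{\otimes n}$, gives a protocol with
\begin{align}\label{eq:chernoff}
\eps^2\le2|Q|^{-2s}e^{n\Lambda(s)}\,.
\end{align}
Fix $c>0$ and let $s=ca_n$. Take for $|Q|$ the least power of two that makes the right-hand side at most $\eps_n^2$. By Eq.~\eqref{eq:cgf} and $na_n^2\to\infty$,
\begin{align}
\frac1n\log|Q|\le\frac{\Lambda(s)}{2s}+\frac{a_n^2}s+O\Big(\frac1{ns}\Big)=\frac I2+a_n\Big(\frac{cV}4+\frac1c\Big)+o(a_n)\,.
\end{align}
The infimum of $cV/4+1/c$ over $c>0$ is $\sqrt V$, also when $V=0$.

\emph{Converse.} Consider any protocol with error at most $\eps_n$, and put $N=|Q|^2$. Lemma~\ref{lem:dom} and Proposition~\ref{prop:conv} give
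\begin{align}
\Pr\big[X^{(n)}>\log N+4na_n^2\big]\le12\,e^{-2na_n^2}\,.
\end{align}
Fix $t<2\sqrt V$. By Lemma~\ref{lem:tail} with $\kappa=2$, this forces $\log N+4na_n^2>n(I+ta_n)$ for all large $n$. Divide by $2n$, note that $a_n^2=o(a_n)$, and let $t\uparrow2\sqrt V$.\qed

\subsection{Partially smoothed max-information}

The main technical result of~\cite{RTB} is now a by-product. The partially smoothed max-information $I^\eps_{\max}(\dot R;B)_\rho$ of~\cite{ABJT20} is the least $\log N$ for which there are states $\tau_{RB}$ and $\sigma_B$ with $P(\tau,\rho)\le\eps$, $\tau_R=\rho_R$ and $\tau_{RB}\le N\rho_R\otimes\sigma_B$.

\begin{corollary}[{\cite[Proposition III.11]{RTB}}]
For a state $\rho_{RB}$, a moderate sequence $\{a_n\}$ and $\eps_n=e^{-na_n^2}$,
\begin{align}
\frac1nI^{\eps_n}_{\max}(\dot R^n;B^n)_{\rho^{\otimes n}}=I(R:B)_\rho+2a_n\sqrt{V(R:B)_\rho}+o(a_n)\,.
\end{align}
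\end{corollary}

\begin{proof}
Purify $\rho_{RB}$ by a register $A$. Lemma~\ref{lem:dom} gives $I^\eps_{\max}\le2q^\star_\eps$, and hence the upper bound. The converse in Section~\ref{sec:proof} applies to every admissible $N$.
\end{proof}

\section{Quantum source coding}\label{sec:source}

Source coding of $\rho_B$ is the task of Definition~\ref{def:split} with $A$ trivial and no resource state. We denote its least cost by $q^\star_\eps(\rho_B)$, and write $S(B)_\rho=-\Tr\rho_B\log\rho_B$ and $V(B)_\rho=\Tr\rho_B(\log\rho_B)^2-S(B)_\rho^2$.

\begin{theorem}[Source coding; {\cite[Theorem IV.3]{RTB}}]
For a state $\rho_B$, a moderate sequence $\{a_n\}$ and $\eps_n=e^{-na_n^2}$,
\begin{align}
\frac1nq^\star_{\eps_n}(\rho_B^{\otimes n})=S(B)_\rho+2a_n\sqrt{V(B)_\rho}+o(a_n)\,.
\end{align}
\end{theorem}

\begin{proof}
Here $\rho_{RB}$ is pure, and its Schmidt decomposition shows that $X=-2\log p$, where $p$ is an eigenvalue of $\rho_B$ drawn with probability $p$. Thus $I=2S(B)_\rho$ and $V=4V(B)_\rho$, and the converse follows from Theorem~\ref{thm:split}.

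For achievability, use Schumacher's protocol~\cite{Sch95}. Alice tests the projector $T$ onto the eigenvectors of $\rho_B^{\otimes n}$ with eigenvalue at least $1/|Q|$, whose range fits into $Q$. If the test fails she sends a fixed state. The fidelity is at least $\Tr T\rho_B^{\otimes n}$, so $\eps^2\le2\Pr[X^{(n)}>2\log|Q|]$. Markov's inequality turns this into Eq.~\eqref{eq:chernoff}, and we conclude as before.
\end{proof}

\section{Quantum channel simulation}\label{sec:sim}

The purified distance $P(\cN,\cT)$ of two channels from $A$ to $B$ is the largest purified distance between their outputs on a common input $\phi_{RA}$. Pure inputs with $R\cong A$ suffice. For such an input, let $I_\phi$, $V_\phi$ and $\Lambda_\phi$ refer to the state $\cN(\phi_{RA})$, and define
\begin{align}
C(\cN)=\frac12\max_\phi I_\phi\,,\qquad V_{\max}(\cN)=\max\{V_\phi:I_\phi=2C(\cN)\}\,.
\end{align}

\begin{definition}[Channel simulation]
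A simulation is a channel $\cT=\mathcal D_{QL\to B}\circ\mathcal E_{AK\to Q}(\,\cdot\otimes\omega_{KL})$. The least $\log|Q|$ for which some simulation has $P(\cN,\cT)\le\eps$ is $q^\star_\eps(\cN)$.
\end{definition}

\begin{theorem}[Channel simulation]\label{thm:sim}
For a channel $\cN$, a moderate sequence $\{a_n\}$ and $\eps_n=e^{-na_n^2}$,
\begin{align}
\frac1nq^\star_{\eps_n}(\cN^{\otimes n})=C(\cN)+a_n\sqrt{V_{\max}(\cN)}+o(a_n)\,.
\end{align}
\end{theorem}

In~\cite[Theorem V.3]{RTB} this is proved under the further assumption $na_n^2/\log n\to\infty$, which absorbs the cost of a de Finetti reduction. We use instead the minimax argument of Cao, Jain and Tomamichel~\cite{CJT24}. It involves the sandwiched R\'enyi divergence and channel information,
\begin{align}
\widetilde D_{1+s}(\rho\|\pi)&=\frac1s\log\Tr\big(\pi^{-\frac s{2+2s}}\rho\,\pi^{-\frac s{2+2s}}\big)^{1+s}\quad\text{($+\infty$ unless $\rho\ll\pi$)}\,,\\
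\widetilde I_{1+s}(\cN)&=\max_\phi\min_{\sigma_B}\widetilde D_{1+s}\big(\cN(\phi_{RA})\big\|\phi_R\otimes\sigma_B\big)\,.
\end{align}
We cite three facts, with $s\in(0,1)$.
\begin{enumerate}
\item[(a)] Channels do not increase $\widetilde D_{1+s}$. Also $e^{s\widetilde D_{1+s}(\rho\|\pi)}\le\Tr\rho^{1+s}\pi^{-s}$ for $\rho\ll\pi$, with equality for commuting states~\cite[Chapter 4]{Tom16}.
\item[(b)] $\widetilde I_{1+s}(\cN^{\otimes n})=n\widetilde I_{1+s}(\cN)$~\cite[Lemma 6]{GW15}.
\item[(c)] If a continuous function $f(x,y)$ is concave in $x$ on a convex set and convex in $y$ on a compact convex set, then $\sup_x\min_yf=\min_y\sup_xf$~\cite{Sion58}.
\end{enumerate}

\begin{prop}[Simulation achievability]\label{prop:sim}
For every $n$, every register $Q$ and every $s\in(0,1)$, some simulation $\cT$ that sends $Q$ satisfies
\begin{align}
P(\cN^{\otimes n},\cT)^2\le2|Q|^{-2s}\exp\Big(n\sup_\phi\Lambda_\phi(s)\Big)\,.
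\end{align}
\end{prop}

\begin{proof}
Dephasing $\rho$ and $\pi$ in an eigenbasis of $G$ does not change $\Tr G\rho$, $\Tr G^2\rho$ or $\Tr G^2\pi$. By (a), Lemma~\ref{lem:holder} therefore holds with $e^{s\widetilde D_{1+s}(\rho\|\pi)}$ in place of $\Tr\rho^{1+s}\pi^{-s}$, and so does Proposition~\ref{prop:ach}.

First fix a pure input to $\cN^{\otimes n}$. Alice applies a Stinespring isometry, splits off $B^n$ using the best $\sigma_{B^n}$, and discards the environment. By (b) and (a), the squared error of this simulation on the fixed input is at most
\begin{align}\label{eq:fixed}
2^{1-s}|Q|^{-2s}e^{ns\widetilde I_{1+s}(\cN)}\le2^{1-s}|Q|^{-2s}\exp\Big(n\sup_\phi\Lambda_\phi(s)\Big)\,.
\end{align}

Now let $f(\cT,\theta)$ be the fidelity between the outputs of $\cT$ and $\cN^{\otimes n}$ on a purification of the state $\theta_{A^n}$. The simulations that send $Q$ form a convex set, since the resource may contain shared randomness. The function $f$ is continuous, and it is concave in $\cT$ by concavity of the fidelity. It is also convex in $\theta$. Indeed, $p\theta_0+(1-p)\theta_1$ is purified by $\sqrt p\,\ket0\ket{\theta_0}+\sqrt{1-p}\,\ket1\ket{\theta_1}$, and measuring the flag can only increase the fidelity. By (c), a single $\cT$ comes arbitrarily close to the bound~\eqref{eq:fixed} on all inputs. Since $2^{1-s}<2$, the claim follows.
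\end{proof}

\begin{lemma}[Uniform expansion]\label{lem:unif}
The functions $I_\phi$ and $V_\phi$ are continuous in $\phi$, and as $s\downarrow0$,
\begin{align}
\sup_\phi\Lambda_\phi(s)\le2sC(\cN)+\tfrac12s^2V_{\max}(\cN)+o(s^2)\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\rho=\cN(\phi_{RA})$ and $Y\in\{RB,R,B\}$. Since $\log(1+x)\le\sqrt x$, the operators $(\log\rho_Y)\sqrt\rho$ and $\log(\rho_Y+\delta\id)\sqrt\rho$ differ by at most $\sqrt{|Y|\delta}$ in Hilbert--Schmidt norm. The first is thus a uniform limit of continuous functions of $\phi$. Hence $(\log\rho-\log\pi)\sqrt\rho$ is continuous, and so are $I_\phi$ and $V_\phi$.

Taking a product eigenbasis of $\pi$, we have $X=\log p_{RB}-\log p_R-\log p_B$, where each $p_Y$ is an eigenvalue of $\rho_Y$ drawn with probability $p_Y$. As $\EE[1/p_Y]\le|Y|$, H\"older's inequality gives $\EE e^{|X|/3}\le(|R||B|)^{2/3}$. The remainder in Eq.~\eqref{eq:cgf} is therefore uniform in $\phi$.

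Let $\phi_s$ maximize $I_\phi+sV_\phi/2$. Then $\sup_\phi\Lambda_\phi(s)\le2sC(\cN)+s^2V_{\phi_s}/2+O(s^3)$. Every limit point of $\phi_s$ as $s\downarrow0$ maximizes $I_\phi$, so $\limsup V_{\phi_s}\le V_{\max}(\cN)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Proposition~\ref{prop:sim} and Lemma~\ref{lem:unif} replace Eqs.~\eqref{eq:chernoff} and~\eqref{eq:cgf} in the achievability part of Section~\ref{sec:proof}, with $I=2C(\cN)$ and $V=V_{\max}(\cN)$. For the converse, run the simulation on $\phi^{\otimes n}$, where $\phi$ attains these two values. The converse in Section~\ref{sec:proof} involves only the state on $R^nB^n$, so it applies unchanged.
\end{proof}

\section{Entanglement-assisted quantum channel coding}\label{sec:coding}

\begin{definition}[Channel coding]
A code of dimension $d$ for $\cN$ is a channel $\mathcal D\circ\cN\circ\mathcal E(\,\cdot\otimes\omega_{KL})$ on a $d$-dimensional register, where $\mathcal E$ acts on the input and $K$, and $\mathcal D$ acts on the output of $\cN$ and $L$. The largest $\log d$ for which some code is within purified distance $\eps$ of the identity channel is $r^\star_\eps(\cN)$.
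\end{definition}

\begin{theorem}[Channel coding]\label{thm:coding}
For a channel $\cN$, a moderate sequence $\{a_n\}$ and $\eps_n=e^{-na_n^2}$,
\begin{align}
\frac1nr^\star_{1-\eps_n}(\cN^{\otimes n})=C(\cN)+\frac{a_n}{\sqrt2}\sqrt{V_{\max}(\cN)}+o(a_n)\,.
\end{align}
\end{theorem}

For $na_n^2/\log n\to\infty$ this is~\cite[Theorem VI.2]{RTB}, and we keep the idea from there of deriving the converse from simulation. Achievability combines Li's test~\cite{Li14}, position-based coding~\cite{AJW19} and a union bound for sequential measurements (cf.~\cite{Gao15}). We prove what we need of each.

\begin{proof}
\emph{Converse.} Apply a code of dimension $d$ and error at most $1-\eps_n$ to half of a maximally entangled state $\Phi$. The result $\zeta$ has $F(\zeta,\Phi)^2\ge1-(1-\eps_n)^2\ge\eps_n$. Replace $\cN^{\otimes n}$ in the code by a cheapest simulation with error $\sqrt{\eps_n}/3$, and call the new result $\tau$. Since $F(\tau,\Phi)=\|\Phi\sqrt\tau\|_2$, Uhlmann's theorem gives
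\begin{align}
F(\tau,\Phi)\ge F(\zeta,\Phi)-\sqrt2\,P(\zeta,\tau)\ge\sqrt{\eps_n}/2\,.
\end{align}
On the other hand, Lemma~\ref{lem:dom} gives $F(\tau,\Phi)^2\le|Q|^2\Tr\Phi(\id/d\otimes\sigma)=|Q|^2/d^2$. Hence $\log d\le\log|Q|+na_n^2/2+\log2$. The simulation error equals $e^{-nb_n^2}$ for a moderate sequence $b_n=a_n/\sqrt2+o(a_n)$, and Theorem~\ref{thm:sim} bounds $\log|Q|$ as required.

\emph{Achievability.} Let $\phi$ attain $C(\cN)$ and $V_{\max}(\cN)$. Put $\rho=\cN(\phi_{RA})^{\otimes n}$, and let $\pi$ be the product of its marginals on $R^n$ and $B^n$. Fix $t<\sqrt{2V_{\max}(\cN)}$ and set $\lambda=n(2C(\cN)+ta_n)$. In the notation of Eq.~\eqref{eq:tail}, let $T$ project onto the span of the vectors $\Pi_ie_i$. Then $\|Te_i\|\ge\|\Pi_ie_i\|$. Orthonormalizing these vectors in order of increasing $\mu_i$ produces at most one basis vector for each $i$, and it lies in the range of $\Pi_i$. Equation~\eqref{eq:tail} and Lemma~\ref{lem:tail} with $\kappa=1$ thus give, for large $n$,
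\begin{align}
\Tr T\rho\ge\Pr[X^{(n)}>\lambda]\ge9\eps_n\qquad\text{and}\qquad\Tr T\pi\le e^{-\lambda}\,.
\end{align}

Let $d=\lfloor(\eps_ne^\lambda)^{1/2}\rfloor$. If this is zero, use the trivial code of dimension one. Otherwise Alice and Bob share $d^2$ copies of $\phi^{\otimes n}$, with Bob holding the references. To send $m\in\{1,\dots,d^2\}$, Alice feeds her half of copy $m$ into $\cN^{\otimes n}$. For $j=1,2,\dots$, Bob measures $T_j$, the test $T$ on the channel output and his half of copy $j$, and he reports the first $j$ accepted. The tested registers are initially in state $\rho$ for $j=m$ and in state $\pi$ otherwise.

Let $y_0$ purify Bob's state, and put $y_j=(\id-T_j)y_{j-1}$. The decomposition $y_0-y_j=T_jy_0+(\id-T_j)(y_0-y_{j-1})$ is orthogonal, so by induction $\|y_0-y_{m-1}\|^2\le\sum_{j<m}\|T_jy_0\|^2\le d^2e^{-\lambda}\le\eps_n$. Every message is therefore decoded correctly with probability
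\begin{align}
\|T_my_{m-1}\|^2\ge\big(3\sqrt{\eps_n}-\sqrt{\eps_n}\big)^2=4\eps_n\,.
\end{align}
Teleportation over this classical code gives a mixture of unitary channels in dimension $d$, in which the identity has weight at least $4\eps_n$. Its squared distance from the identity is at most $1-4\eps_n\le(1-\eps_n)^2$. In either case $r^\star_{1-\eps_n}(\cN^{\otimes n})\ge(\lambda-na_n^2)/2-\log2$. Divide by $n$ and let $t\uparrow\sqrt{2V_{\max}(\cN)}$.
\end{proof}

\section{Conclusion}

The low-error moderate deviation expansion of state splitting follows from the two bounds in Eq.~\eqref{eq:sandwich} and a classical tail estimate. The same lemmas, with the facts cited in Section~\ref{sec:sim}, give the other three expansions of~\cite{RTB} for every moderate sequence.

The argument is short because constant factors in the error, and additive terms of order $\log(1/\eps)$ in the cost, are invisible on this scale. For the same reason it does not determine the second-order term at fixed error, nor the cost of state splitting or source coding when the error tends to one. For channel simulation and coding at fixed error, see~\cite{BC26}.

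\end{document}
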